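# A Short Proof of the Asymptotic Distortion Limits for Shannon-Kotel'nikov Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floor and Ramstad showed that the distortion potentially obtained by shape preserving Shannon-Kotel'nikov (S-K) mappings tends to the Shannon limit when an i.i.d. Gaussian source is sent over a white Gaussian channel and the dimensions grow in a fixed ratio. The result concerns mappings in the weak noise regime whose folds are sufficiently separated (dimension expansion) or uniformly spaced (dimension reduction). "Potentially" refers to the best value allowed by a volume condition on the tube around the signal surface. This paper gives a short, self-contained proof of both cases, for every rational dimension ratio and every signal-to-noise ratio. The proof rests on one fact: among sets of a given volume, a centered ball has the largest Gaussian probability. It evaluates no ball volume and needs no special function, asymptotic integral, quantization bound or differentiation. Like the original, the result does not assert that a mapping filling the available volume exists.

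**Index Terms.** Joint source-channel coding, analog mappings, asymptotic analysis, OPTA.

## I. Introduction

Sensors and other small devices often have to send analog measurements with little delay and little computation. One way to do so is to map source vectors directly to channel vectors, using a surface placed in the larger of the two spaces. Such schemes are known as *Shannon-Kotel'nikov mappings* (S-K mappings). A basic question is how their distortion compares with the *optimal performance theoretically attainable* (OPTA) in high dimension.

The geometric picture goes back to Shannon [2] and Kotel'nikov [3]. Wozencraft and Jacobs [4, pp. 666–674] analyzed signal curves by comparing the volume of a tube around the curve with that of the channel sphere. For equal dimensions, Goblick [5] showed that a linear system attains OPTA. For unequal dimensions, OPTA is attained asymptotically by the hybrid schemes of Mittal and Phamdo [6] and of Kochman and Zamir [7]. Kostina and Verdú [8] give bounds at finite block length, and Merhav [9] bounds the weak noise error for vector parameters.

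The closest work is that of Floor and Ramstad [1], which extends [10]. They carried the tube argument over to surfaces of any dimension and showed that it yields OPTA in the limit, for both expansion and reduction [1, Propositions 7 and 8]. Their proof writes a ratio of ball volumes as a Beta integral and determines its exponential growth. For reduction, it also uses a sphere bound from vector quantization and optimizes the distance between folds by differentiation.

The objective of this paper is a simpler proof of these two propositions. The setting is that of [1]: Gaussian source and channel, shape preserving mappings, weak noise, and separated or uniformly spaced folds. The idea is that a ball and a matching product of two balls hold the same Gaussian vector, which forces their volumes to agree to exponential order. The constants therefore cancel without being computed. The same principle shows that no mapping in the class has a lower limiting distortion.

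The model and the volume conditions are taken from [1], but none of its results is used. The tools are classical and are credited in Remark 1.

Section II sets up the problem and states three lemmas. Section III defines the distortion terms and the hypotheses. Section IV contains the two propositions, and Section V a discussion. All proofs are in the appendices.

## II. Problem Formulation and Preliminaries

A source $\mathbf x\sim\mathcal N(0,\sigma_x^2I_M)$ is encoded as $\mathbf z=f(\mathbf x)\in\mathbb R^N$, with $E\|\mathbf z\|^2\le NP$. The receiver observes $\mathbf y=\mathbf z+\mathbf n$, where $\mathbf n\sim\mathcal N(0,\sigma_n^2I_N)$ is independent of $\mathbf x$, and forms $\hat{\mathbf x}=h(\mathbf y)$. All maps and sets are measurable. The total distortion is $D_t=E\|\mathbf x-\hat{\mathbf x}\|^2/M$.

Limits refer to a sequence of systems with $M,N\to\infty$. The positive numbers $\sigma_x,\sigma_n,P$ and the positive rational $r=N/M$ are fixed, while the mappings and their parameters may vary with $M$. We put $m=|N-M|$. For $r=1$ there are no normal directions, and every factor, term or condition involving $m$ or the tube radius $\rho$ is to be omitted.

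### A. OPTA

The distortion corresponding to OPTA is

$$
D^*=\sigma_x^2\Big(1+\frac{P}{\sigma_n^2}\Big)^{-r}.\tag{1}
$$

The endpoint $r=0$, admitted in [1], is trivial: nothing is sent, and $\hat{\mathbf x}=0$ gives $D^*=\sigma_x^2$.

### B. Shannon-Kotel'nikov mappings

**Definition 1.** *Shape preserving S-K mapping*

An S-K mapping $\mathbf S$ is a piecewise differentiable parametrization of a surface in the larger of $\mathbb R^M$ and $\mathbb R^N$ by points of the smaller. It is the encoder under dimension expansion ($r\ge1$) and the decoder under dimension reduction ($r\le1$). It is *shape preserving with gain* $\alpha>0$ if its Jacobian $J$, assumed to exist almost surely at the point in use, satisfies $J^TJ=\alpha^2I$. $\square$

### C. Relevant facts on volumes

Let $B_d(s)=\{\mathbf u\in\mathbb R^d:\|\mathbf u\|^2\le ds\}$, and let $|A|$ denote volume. We measure a set $A\subseteq\mathbb R^d$ by

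$$
v(A)=\big(|A|/|B_d(1)|\big)^{2/d},
$$

so that $v(B_d(s))=s$. The definition gives a *scaling rule*: multiplying $k$ of the $d$ coordinates by $\sqrt a$ multiplies $v$ by $a^{k/d}$.

**Lemma 1.** *Probable sets are large*

Let $\mathbf g\sim\mathcal N(0,I_d)$ and $A_d\subseteq\mathbb R^d$, with $d\to\infty$ along any sequence. If $\liminf\Pr\{\mathbf g\in A_d\}>0$, then $\liminf v(A_d)\ge1$.

*Proof:* See Appendix A-1. $\square$

The next two lemmas apply Lemma 1 to two particular sets.

**Lemma 2.** *Products of balls*

For $a,s>0$ and $d=k+m$,

$$
v\big(B_k(a)\times B_m(s)\big)=c\,a^{k/d}s^{m/d},
$$

where $c$ depends only on $k$ and $m$, and $c\to1$ as $k,m\to\infty$. If $m=0$, then $c=1$.

*Proof:* See Appendix A-2. $\square$

**Lemma 3.** *OPTA is a lower bound*

Every sequence of systems that meets the power constraint has $\liminf D_t\ge D^*$.

*Proof:* See Appendix A-3. $\square$

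**Remark 1.** The quantity $v$ is the analogue for sets of Shannon's entropy power. Lemma 1 is a Gaussian form of the fact that no probable set is much smaller than the typical set [11, Sec. 8.2], and its proof is the Neyman–Pearson comparison. Lemma 2 can also be obtained from the formula for ball volumes and Stirling's approximation. Lemma 3 is Shannon's converse. Its proof here is a volume version of the familiar fact that $(\mathbf x,\mathbf n)$ and $(\mathbf x-\hat{\mathbf x},\mathbf y)$ have the same differential entropy.

## III. Distortion Analysis for S-K Mappings

Several hypotheses are stated in words in [1]. They are written here as limits.

### A. Dimension expanding S-K mappings

The encoder sends $\mathbf S(\mathbf x)$ if $\mathbf x$ lies in the domain $\mathcal D$ of $\mathbf S$, and zero otherwise. When the surface is replaced by its tangent plane, the maximum likelihood (ML) estimate is the least squares solution $\mathbf x+J^T\mathbf n/\alpha^2$. Its error per sample is the *weak noise distortion*

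$$
\bar\varepsilon_{wn}^2=\frac{\sigma_n^2\operatorname{tr}(J^TJ)}{M\alpha^4}=\frac{\sigma_n^2}{\alpha^2}.\tag{2}
$$

Let neighboring folds of the surface be $2\rho$ apart, and let $\mathbf n_\perp$ be the component of $\mathbf n$ normal to the surface at $\mathbf S(\mathbf x)$. The anomaly event $\mathcal A$ occurs if $\mathbf x\notin\mathcal D$ or $\|\mathbf n_\perp\|\ge\rho$. The *anomalous distortion* is

$$
\bar\varepsilon_{an}^2=\frac1M E\big\{\|\mathbf x-\hat{\mathbf x}\|^2\,1_{\mathcal A}\big\}.
$$

**Definition 2.** *Tube regime (dimension expansion)*

i) The noise is weak, in that (2) accounts for the distortion outside $\mathcal A$:

$$
D_t-\bar\varepsilon_{an}^2\le(1+o(1))\,\bar\varepsilon_{wn}^2.
$$

ii) The folds are separated: for a margin $b$ with $b\to1$ and $(b-1)\sqrt N\to\infty$,

$$
\rho^2\ge b^2m\sigma_n^2.\tag{3}
$$

iii) $\Pr\{\mathbf x\in\mathcal D\}\to1$, and $\hat{\mathbf x}\in B_M(C)$ for some constant $C$. $\square$

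**Remark 2.** Conditions i) and ii) come from [1, Definitions 2 and 7], where $b$ is called $b_{NM}$. The stated rate is the one needed to keep the noise inside the tube with probability tending to one. With $\rho^2=m\sigma_n^2$, that probability would tend to $1/2$. Condition iii) holds in [1, Sec. IV], where the source space is a ball whose normalized radius tends to $\sigma_x$. The further condition in [1] on characteristic points of the tube is not needed.

### B. Dimension reducing S-K mappings

The encoder approximates $\mathbf x$ by a point $\mathbf S(\mathbf z)$ of the surface and sends $\mathbf z$. The decoder outputs $\mathbf S(\mathbf z+\mathbf n)$. With $J$ evaluated at $\mathbf z$, the *approximation distortion* and the *channel distortion* are

$$
\bar\varepsilon_q^2=\frac1M E\|\mathbf x-\mathbf S(\mathbf z)\|^2,\qquad
\bar\varepsilon_{ch}^2=\frac1M E\|J\mathbf n\|^2=r\alpha^2\sigma_n^2.\tag{4}
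$$

**Definition 3.** *Tube regime (dimension reduction)*

i) The noise is weak, in that the remainder $\mathbf R=\mathbf S(\mathbf z+\mathbf n)-\mathbf S(\mathbf z)-J\mathbf n$ satisfies $E\|\mathbf R\|^2=o(E\|J\mathbf n\|^2)$.

ii) The mapping is uniform with fold distance $2\rho$, so that $\|\mathbf x-\mathbf S(\mathbf z)\|\le\rho$. $\square$

These are the conditions of [1, Definitions 5, 6 and 8]. Continuity of $\mathbf S$, which is also assumed there, is not used beyond what i) requires.

## IV. Asymptotic Analysis for S-K Mappings

In [1] the tube, or *canal surface*, of radius $\rho$ is assigned the volume of the product of the stretched parameter ball and a normal ball. The statement that a mapping can *potentially obtain* $D^*$ is established in [1, Appendix C] in the following sense: the least distortion compatible with a condition on this volume tends to $D^*$. That statement is part c) of each proposition below. Part b) shows directly that no mapping in the class does better, without approximating the volume of a curved tube.

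### A. Dimension expanding S-K mappings

The *packing condition* says that the tube around the stretched source ball has no more volume than the ball of received signals:

$$
v\big(B_M(\alpha^2\sigma_x^2)\times B_m(\rho^2/m)\big)\le P+\sigma_n^2.\tag{5}
$$

**Proposition 1.** *Limiting distortion under dimension expansion* (cf. [1, Proposition 7])

Let $r\ge1$. For shape preserving S-K mappings that meet the power constraint and satisfy Definition 2:

a) $\bar\varepsilon_{an}^2\to0$.

b) $\liminf\bar\varepsilon_{wn}^2\ge D^*$.

c) The value $D^*$ is potentially obtained. That is, the minimum of $\sigma_n^2/\alpha^2$ over the pairs $(\alpha,\rho)$ satisfying (3) and (5) tends to $D^*$.

*Proof:* See Appendix B-1. $\square$

**Remark 3.** The word "potentially" cannot be dropped for the linearized ML decoder from which (2) is derived. Suppose that, outside $\mathcal A$, $\hat{\mathbf x}=\mathbf x+J^T\mathbf n/\alpha^2$ up to an error of mean square $o(M)$, and that $\bar\varepsilon_{wn}^2\to D^*$. Put $\gamma=\sigma_x^2/(\sigma_x^2+D^*)<1$. The proof of a) also applies to the estimate $\gamma\hat{\mathbf x}$, whose total distortion is therefore at most

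$$
(1-\gamma)^2\sigma_x^2+\gamma^2D^*+o(1)=\gamma D^*+o(1).
$$

This contradicts Lemma 3. The factor $\gamma$ tends to one at high signal-to-noise ratio, which is the focus of [1], and the loss of ML decoding at low signal-to-noise ratio is noted there.

### B. Dimension reducing S-K mappings

The *covering condition* says that the tube around the stretched ball of received signals has at least the volume of the source ball:

$$
v\big(B_N(\alpha^2(P+\sigma_n^2))\times B_m(\rho^2/m)\big)\ge\sigma_x^2.\tag{6}
$$

**Proposition 2.** *Limiting distortion under dimension reduction* (cf. [1, Proposition 8])

Let $0<r\le1$ and put $D(\alpha,\rho)=\rho^2/M+r\alpha^2\sigma_n^2$. For shape preserving S-K mappings that meet the power constraint and satisfy Definition 3:

a) $D_t=(1+o(1))(\bar\varepsilon_q^2+\bar\varepsilon_{ch}^2)$ and $\bar\varepsilon_q^2+\bar\varepsilon_{ch}^2\le D(\alpha,\rho)$.

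b) $\liminf(\bar\varepsilon_q^2+\bar\varepsilon_{ch}^2)\ge D^*$.

c) The value $D^*$ is potentially obtained. That is, the minimum of $D(\alpha,\rho)$ over the pairs satisfying (6) tends to $D^*$. The minimum occurs at $\rho^2/m=\alpha^2\sigma_n^2$.

*Proof:* See Appendix B-2. $\square$

**Remark 4.** The expression minimized in [1] has the sphere bound $\frac{m}{m+2}\cdot\frac{\rho^2}{M}$ in place of the worst case value $\rho^2/M$. For $r<1$ that expression lies between $\frac{m}{m+2}D(\alpha,\rho)$ and $D(\alpha,\rho)$. By c), its minimum also tends to $D^*$.

## V. Summary and Discussion

The two asymptotic propositions of [1] have been derived from the extremal property of the ball, together with elementary probability and the inequality between arithmetic and geometric means.

The calculations of [1, Appendix C] are replaced by Lemmas 1 and 2 and the two lines (7) and (8) below. Lemma 2 takes the place of the Gamma function formula, the Beta integrals and their limits. The trivial bound $\bar\varepsilon_q^2\le\rho^2/M$ takes the place of the quantization bound. The mean inequality takes the place of the optimization over the fold distance, and it explains the optimum: the error per dimension should be the same along the surface as across it. Lemma 3 is needed only for parts b) and Remark 3.

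Whether continuous shape preserving mappings with a minimum mean squared error decoder can actually attain $D^*$ for $r\ne1$ is a separate question. It is settled neither in [1] nor here.

## Appendix A: Proofs for Section II

### 1) Proof, Lemma 1

Suppose that $v(A_d)\le s$ along a subsequence, for some $s\in(0,1)$. Put $B=B_d(s)$. Then $|A_d\setminus B|\le|B\setminus A_d|$, and the density of $\mathbf g$ is larger at every point of $B$ than at any point outside $B$. Hence

$$
\Pr\{\mathbf g\in A_d\}\le\Pr\{\mathbf g\in B\}=\Pr\{\|\mathbf g\|^2/d\le s\}.
$$

The right side tends to zero by the law of large numbers, contrary to the hypothesis. $\square$

### 2) Proof, Lemma 2

The scaling rule gives the formula with $c=v(B_k(1)\times B_m(1))$. This product lies in $B_d(1)$, so $c\le1$. For any fixed $t>1$, the law of large numbers gives $\Pr\{\mathbf g\in B_k(t)\times B_m(t)\}\to1$. Thus $\liminf tc\ge1$ by Lemma 1. Now let $t\downarrow1$. $\square$

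### 3) Proof, Lemma 3

Suppose that $D_t\le D$ along a subsequence, for some $D\in(0,D^*)$. Put $\mathbf e=\mathbf x-h(\mathbf y)$. Each of the two steps

$$
(\mathbf x,\mathbf n)\mapsto(\mathbf x,\mathbf y)\mapsto(\mathbf e,\mathbf y)
$$

translates one block of coordinates by a function of the other. Each is therefore a bijection, and preserves volume by Fubini's theorem.

Fix $t>1$. Let $A$ be the set of values of the standard Gaussian vector $\mathbf g=(\mathbf x/\sigma_x,\mathbf n/\sigma_n)$ for which

$$
\frac{\|\mathbf e\|^2}{D}+\frac{\|\mathbf y\|^2}{P+\sigma_n^2}\le t(M+N).
$$

The left side has mean at most $M+N$, so Markov's inequality gives $\Pr\{\mathbf g\in A\}\ge1-1/t$. By volume preservation and the scaling rule,

$$
v(A)=t\Big(\frac{D}{\sigma_x^2}\Big)^{\frac{M}{M+N}}\Big(1+\frac{P}{\sigma_n^2}\Big)^{\frac{N}{M+N}}=t\Big(\frac{D}{D^*}\Big)^{\frac1{1+r}}.
$$

For $t$ close to one this is a constant below one, contradicting Lemma 1. $\square$

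## Appendix B: Proofs for Section IV

### 1) Proof, Proposition 1

a) Let $r>1$. Given $\mathbf x\in\mathcal D$, the variable $\|\mathbf n_\perp\|^2/\sigma_n^2$ is chi-square with mean $m$ and variance $2m$. By (3) and Chebyshev's inequality,

$$
\Pr(\mathcal A)\le\Pr\{\mathbf x\notin\mathcal D\}+\frac{2}{m(b^2-1)^2}\to0.
$$

For $r=1$ only the first term is present. Next,

$$
\frac{\|\mathbf x-\hat{\mathbf x}\|^2}{M}\le\frac{2\|\mathbf x\|^2}{M}+2C,
$$

and the right side has a bounded second moment because $E\|\mathbf x\|^4\le3M^2\sigma_x^4$. The Cauchy–Schwarz inequality gives $\bar\varepsilon_{an}^2=O\big(\sqrt{\Pr(\mathcal A)}\big)\to0$. The only property of the estimate used is $\hat{\mathbf x}\in B_M(C)$. The argument therefore also covers the convention of [1, Definition 4], in which an anomaly is decoded to the nearest other fold.

b) By a) and condition i) of Definition 2, $D_t\le(1+o(1))\bar\varepsilon_{wn}^2+o(1)$. Apply Lemma 3.

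c) By Lemma 2, condition (5) reads $c\,(\alpha^2\sigma_x^2)^{1/r}(\rho^2/m)^{1-1/r}\le P+\sigma_n^2$. Dividing by $\sigma_n^2$ and raising to the power $r$ gives the equivalent form

$$
\frac{\sigma_n^2}{\alpha^2}\ge c^r\Big(\frac{\rho^2}{m\sigma_n^2}\Big)^{r-1}D^*.\tag{7}
$$

The minimum under (3) is therefore $c^rb^{2(r-1)}D^*$, which tends to $D^*$. $\square$

### 2) Proof, Proposition 2

a) Write $\mathbf x-\hat{\mathbf x}=(\mathbf x-\mathbf S(\mathbf z))-J\mathbf n-\mathbf R$. Since $\mathbf n$ has mean zero and is independent of $\mathbf x$, the first two terms together have mean square $M(\bar\varepsilon_q^2+\bar\varepsilon_{ch}^2)$. The third has mean square $o(M\bar\varepsilon_{ch}^2)$. The triangle inequality in $L^2$ gives the first claim. The second follows from (4) and $\|\mathbf x-\mathbf S(\mathbf z)\|\le\rho$.

b) Combine a) with Lemma 3.

c) Put $u=\alpha^2\sigma_n^2$ and $s=\rho^2/m$. By Lemma 2, condition (6) reads $c\,u^r(1+P/\sigma_n^2)^rs^{1-r}\ge\sigma_x^2$. The weighted inequality between arithmetic and geometric means gives

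$$
D(\alpha,\rho)=ru+(1-r)s\ \ge\ u^rs^{1-r}\ \ge\ \frac{D^*}{c},\tag{8}
$$

with equality throughout at $u=s=D^*/c$. The minimum is therefore $D^*/c$, which tends to $D^*$. $\square$
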